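\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cp}{\pmb{R}}
\newcommand{\cs}{\pmb{S}}
\newcommand{\ce}{\pmb{E}}
\newcommand{\sys}{\mathcal S}

\title{Communication Patterns with Bounded Messages: \\ One Bit for Consensus, \\ No Computable Bound for Set Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A communication pattern, or oblivious message adversary, is a set of graphs, one of which determines in each round who hears whom. The agents are usually assumed to send all they know. We ask how short their messages can be made, for deterministic protocols that may use any finite number of rounds and in which receivers know the senders. We show that one-bit messages solve consensus under every pattern under which it is solvable at all. For $k$-set agreement with $k \geq 2$ no such result holds: no computable function of the number of agents bounds the message size that is needed under the patterns where the task is solvable, even with only $k+1$ input values. We also show that under a single pattern, push gossip among four or more agents, each additional message symbol makes more tasks solvable. The full-information assumption therefore affects what can be computed in oblivious networks, and not only how fast.
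\end{abstract}

\section{Introduction} \label{sec.intro}

In the communication pattern logic of Casta\~neda, van Ditmarsch, Rosenblueth and Vel\'azquez \cite{cpl}, an update specifies who may hear whom, and an agent who is heard passes on everything she knows. Iterating the update gives the full-information protocol of an oblivious dynamic network \cite{ag,cgp}. These authors propose patterns as a framework for the computability of tasks such as consensus and set agreement. They also ask how patterns compare to action models, in which the content of a message is explicit and an agent may reveal only part of her knowledge. As single updates, the two mechanisms are incomparable \cite{tark}. This does not settle the matter for computability, since many short messages might do the work of one long message. Can agents who tell all they know solve more tasks than agents who tell a little at a time?

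For the best known pattern they cannot. One-bit messages suffice for all wait-free solvable tasks of two agents \cite{dfr}, and one bit per agent and round suffices for all tasks that are solvable by iterated immediate snapshot, for any number of agents \cite{dffrt}. There, short messages only cost additional rounds \cite{tk}. Other patterns behave differently.

\begin{example} \label{ex.intro}
Four agents each hold one of three numbers. In every round exactly one message is delivered, from some agent to some other agent, and only the receiver notices. The goal is that exactly one agent outputs a number, and that this is the number of another agent. With full information one round is enough: the receiver outputs the sender's number.

Now allow only one bit per message. The first receiver cannot wait for a second bit, as she may never receive one. She also cannot leave the job to someone else, as she does not know whether her own messages arrive. We will see that no one-bit protocol achieves the goal, however long it runs.
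\end{example}

We prove three results. All concern deterministic protocols for named agents, where a receiver knows who sent each message, and where neither local memory nor the number of rounds is restricted.
\begin{itemize}
\item \emph{Consensus needs one bit.} Under every pattern under which consensus is solvable, it is solvable with one-bit messages, for any finite set of values (Th.~\ref{th.consensus}).
\item \emph{Set agreement needs messages beyond any computable bound.} For every $k \geq 2$ and every computable function $g$ there is a pattern, on some number $n$ of agents, under which $k$-set agreement on $k+1$ values is solvable, but not with messages of $g(n)$ bits (Th.~\ref{th.main}). This is our main result.
\item \emph{One pattern can have an infinite hierarchy.} For push gossip among at least four agents, and every $q \geq 1$, some task is solvable with $q+1$ message symbols but not with $q$ (Th.~\ref{th.gossip}).
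\end{itemize}
The second result is not a lower bound on time in disguise. Tasks can need uncomputably many rounds of immediate snapshot \cite{gk,hr}, and still one bit per round is enough for them. We have to construct patterns under which a protocol cannot spread a long message over many rounds. The length of that message is then bounded from below in terms of the smallest disc that fills a given loop in a simplicial complex.

Sect.~\ref{sec.structures} defines protocols and tasks and discusses related work. Sects.~\ref{sec.consensus}, \ref{sec.set} and \ref{sec.gossip} treat consensus, set agreement and gossip, and can be read independently. Sect.~\ref{sec.conclusion} lists some open questions.

\section{Structures} \label{sec.structures}

Let $A$ be a finite set of agents. We use the notation of \cite{cpl} for patterns.

\begin{definition}[Communication pattern]
A \emph{communication graph} is a reflexive relation $R$ on $A$. If $(b,a) \in R$ then $a$ \emph{hears} $b$, and $Ra$ is the set of agents that $a$ hears. For $B \subseteq A$ we write $RB \equiv R'B$ if $Ra = R'a$ for all $a \in B$. A \emph{communication pattern} $\cp$ is a nonempty set of communication graphs.
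\end{definition}

\begin{definition}[Protocol]
A \emph{protocol} consists of a number $N$ of rounds, a finite message alphabet, and for each agent a message function and a decision function on views. A \emph{run} of length $t \leq N$ under $\cp$ is an input for each agent, followed by $t$ graphs from $\cp$. The \emph{view} of $a$ in a run of length $0$ is her input. Her view in the run $uR$ consists of her view in $u$, the set $Ra$, and for each $b \in Ra$ the message that $b$ computes from his view in $u$. After $N$ rounds each agent applies her decision function. The protocol is \emph{$q$-ary} if its alphabet has at most $q$ symbols. It has \emph{$s$-bit messages} if it is $2^s$-ary.
\end{definition}

A protocol may depend on the pattern. Its functions are total, with arbitrary values on views that do not occur. Given a protocol, we write $u \sim_B u'$ if every agent in $B$ has the same view in $u$ and $u'$. In a \emph{full-information} protocol the message is the view itself. The runs of length $t$ then form the model obtained in \cite{cpl} by updating the input model $t$ times with $\cp$. From her full-information view an agent can compute her view in any other protocol.

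\begin{definition}[Task]
A \emph{task} has finite sets of input and output values, and specifies the allowed output vectors for each input vector. A protocol \emph{solves} it under $\cp$ if the decisions are allowed in every run of length $N$. The task is \emph{solvable} under $\cp$ if some protocol solves it. In \emph{$k$-set agreement} \cite{chaudhuri} on a finite set $V$ of values, every decision must be the input of some agent (\emph{validity}), and there must be at most $k$ different decisions (\emph{agreement}). \emph{Consensus} is the case $k=1$, and it is \emph{binary} if $V = \{0,1\}$.
\end{definition}

Fixing $N$ is no restriction: if all agents eventually decide in every infinite run, then by K\"onig's lemma they do so within a uniform number of rounds. An agent sends the same message to everybody. Allowing a separate message for each receiver saves at most a factor $|A|$ in the number of bits, which does not affect Th.~\ref{th.main}.

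\begin{example}[Push gossip] \label{ex.gossip}
For $a \neq b$, the \emph{call} $ab$ is the graph in which $b$ hears $a$, and otherwise agents only hear themselves. We say that $b$ is \emph{called}. \emph{Push gossip} \cite{cpl} is the pattern consisting of all calls. It is the pattern of Ex.~\ref{ex.intro}.
\end{example}

Let us compare this setting with earlier work. Coulouma, Godard and Peters \cite{cgp} characterize the patterns under which consensus is solvable, and Paz et al.\ \cite{paz} bound the number of rounds. Neither restricts the size of messages.

The work closest to ours is that of Delporte, Fauconnier, Fraigniaud, Rajsbaum and Travers \cite{dffrt}. Besides their one-bit theorem for immediate snapshot, they show that bounded registers are weaker than unbounded ones in \emph{non-iterated} shared memory, if a majority of processes may crash. In that model the whole shared memory has bounded size, and old values are overwritten. In our model, as in the iterated one, each round offers fresh messages and the total amount of communication is unlimited. Toyos-Marfurt and Kuznetsov \cite{tk} study the number of rounds needed to simulate full information with bounded messages in iterated shared-memory models. One-bit communication has also been studied in anonymous dynamic networks \cite{bdv}. We are not aware of earlier results on the message size that solvability requires under arbitrary patterns.

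\section{Consensus} \label{sec.consensus}

A \emph{root} of a graph $R$ is a strongly connected component whose members hear nobody outside it. Every agent can be reached from all members of some root of $R$. A \emph{root of $\cp$} is a root of a graph in $\cp$. Let $\approx$ be the least equivalence relation on $\cp$ such that $R \approx R'$ whenever $RB \equiv R'B$ for some root $B$ of $\cp$. The following necessary conditions are essentially those of \cite{cgp}. We include the short proof.

\begin{proposition} \label{prop.roots}
Let binary consensus be solvable under $\cp$. Then every graph in $\cp$ has exactly one root. If moreover $\approx$ has only one class, then some agent belongs to all roots of $\cp$.
\end{proposition}

\begin{proof}
If a graph has two roots, give input $0$ to the members of one and input $1$ to those of the other, and repeat that graph. By validity both roots decide their own input, which contradicts agreement.

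Now let $\approx$ have one class and suppose that no agent belongs to all roots. Call runs $u,u'$ \emph{linked} if $u \sim_B u'$ for some root $B$ of $\cp$. We show by induction on $t$ that any two runs of length $t$ are connected by a chain of links. For $t=0$, input vectors that differ at one agent are linked. For the step, $RB \equiv R'B$ implies $uR \sim_B uR'$, so all extensions of $u$ by one graph are connected. Also, if $u \sim_B u'$ and $B$ is the root of $R$, then $uR \sim_B u'R$. This completes the induction. Linked runs of length $N$ have the same decision. So all runs have the same decision, which contradicts validity.
\end{proof}

The next proposition uses one round for every possible global state, a device also used for immediate snapshot in \cite{dffrt}.

\begin{proposition}[Gathering] \label{prop.gather}
Let $\cp$ be a pattern and let each agent hold a datum from a finite set $D$. There is a one-bit protocol in which each agent obtains a \emph{record}, a partial function from $A$ to $D$ that lists only correct data, with the following guarantee. In every run there is an $R \in \cp$ such that the record of $a$ lists the datum of $b$ whenever $R$ has a path from $b$ to $a$.
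\end{proposition}

\begin{proof}
Initially each agent records her own datum. A \emph{block} has one round for each tuple $(\rho_a)_{a \in A}$ of partial functions. In that round $a$ sends $1$ iff her record at the start of the block was $\rho_a$, and whoever receives $1$ from $a$ adds $\rho_a$ to his record. Records remain correct. Every block has a round in which all agents send $1$, and in that round the records travel along all edges of the graph. After $|A| \cdot |\cp|$ blocks, some $R$ has been the graph of this round at least $|A|$ times.
\end{proof}

If every graph has exactly one root, then after gathering some agent's datum is in all records. We can therefore run the midpoint algorithm for approximate agreement \cite{cfn}.

\begin{proposition} \label{prop.approx}
Let every graph in $\cp$ have exactly one root, and let $s \geq 0$. There is a one-bit protocol with inputs in $\{0,1\}$ and outputs in $\{0,\dots,2^s\}$ in which any two outputs differ by at most $1$, and in which all outputs are $2^s x$ if all inputs are $x$.
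\end{proposition}

\begin{proof}
Repeat $s$ times: gather the current numbers, and let each agent take the sum of the least and the greatest number in her record. If the numbers were in $\{z,z+1\}$, then one of these two is in all records. So the new numbers are all in $\{2z,2z+1\}$ or all in $\{2z+1,2z+2\}$.
\end{proof}

The agents can find out the $\approx$-class of a graph, but only some time after it was used. With long messages they could run a protocol for each class in parallel, and select one afterwards. With one bit they have to guess the classes in advance. We use approximate agreement to lay out the runs along a long path, and we make each possible guess on its own segment of that path. One guess is right, and it suffices to cut the path there.

\begin{theorem} \label{th.consensus}
If binary consensus is solvable under $\cp$, then consensus on any finite set of values is solvable under $\cp$ with one-bit messages.
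\end{theorem}

\begin{proof}
We first treat binary consensus, by induction on $|\cp|$. If $\approx$ has one class, then by Prop.~\ref{prop.roots} some fixed agent reaches everybody in every graph. The agents gather their inputs and decide the input of that agent.

Otherwise, let $\cs_1,\dots,\cs_m$ be the classes. Binary consensus is solvable under each $\cs_j \subsetneq \cp$. By induction it is solved under $\cs_j$ by a one-bit protocol $\Pi_j$, and we may assume that all $\Pi_j$ have the same number $N$ of rounds. Let $\gamma_0,\dots,\gamma_{J-1}$ list the sequences in $\{1,\dots,m\}^{mN}$. For each $i$ choose a $j$ that occurs at least $N$ times in $\gamma_i$. Let $\Pi'_i$ be the protocol with $mN$ rounds that executes $\Pi_j$ at the first $N$ of these positions, and in the other rounds sends $0$ and ignores what it receives. It solves consensus whenever the sequence of classes of the graphs is $\gamma_i$. Our protocol has three stages.
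\begin{enumerate}
\item Run the protocol of Prop.~\ref{prop.approx} with $2^s \geq 4J$. Let $z_a$ be the output of $a$.
\item If $z_a = 4i+r$ with $i<J$ and $0 \leq r \leq 3$, agent $a$ runs $\Pi'_i$ with input $\lfloor r/2 \rfloor$. If $z_a \geq 4J$, she sends $0$ for $mN$ rounds.
\item Gather, where the datum of $a$ is the sequence of her sets $Ra$ in stage 2.
\end{enumerate}
After stage 3 each agent has the data of all members of some root of $\cp$. By the definition of $\approx$, these determine the class of every graph of stage 2. So all agents compute the same index $i$, namely the one for which $\gamma_i$ is the actual sequence of classes. Agent $a$ decides $0$ if $z_a \leq 4i$, decides $1$ if $z_a \geq 4i+3$, and otherwise decides her result of stage 2.

If all inputs are $0$ then all $z_a$ are $0$, and if all inputs are $1$ then all $z_a$ are $2^s > 4i+3$. This gives validity. For agreement, first suppose that no $z_a$ is $4i+1$ or $4i+2$. Then all $z_a$ are at most $4i$, or all are at least $4i+3$, and we are done. Otherwise all $z_a$ lie between $4i$ and $4i+3$. All agents have then run $\Pi'_i$, under the sequence of classes for which it was designed, and have obtained the same result. If some $z_a$ is $4i$, all inputs of $\Pi'_i$ were $0$ and that result is $0$. If some $z_a$ is $4i+3$, all inputs were $1$ and the result is $1$. Hence the decisions agree.

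For an arbitrary finite set of values, first gather the inputs. Then, for each value $x$ in turn, run binary consensus, where an agent has input $1$ iff $x$ is in her record. Some value is in all records, so some instance has result $1$. Every value with result $1$ is an input. The agents decide the first such value.
\end{proof}

For two or more agents one bit is optimal: with a single message symbol, validity forces each agent to decide her own input.

\section{Set agreement and simplicial complexes} \label{sec.set}

We transform a loop in a simplicial complex into a communication pattern. If the loop is contractible, $2$-set agreement will be solvable. Conversely, a protocol with short messages will yield a small contraction, whatever its number of rounds.

There are two intermediate steps. We first express contractibility by Boolean conditions on the outputs of \emph{observers} of a word, in such a way that a whole contraction has to pass through a single round of communication. We then rewrite these conditions in the only form that $2$-set agreement can enforce, namely that three outputs are not all different.

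\subsection{Observers}

An observer models a group of three agents. They all see a public part of each letter. Two of them, the scribes, also see a private part. Certain letters let a scribe report what she saw earlier.

\begin{definition}[Observer] \label{def.observer}
An \emph{observer} $X$ over a finite alphabet $\Sigma$ is given by three maps $\pi,h_1,h_2$ with domain $\Sigma$, and two sets $\Gamma_1,\Gamma_2 \subseteq \Sigma$ such that $\pi(\sigma)$ determines whether $\sigma \in \Gamma_i$. We apply these maps to words letter by letter. For $w,w' \in \Sigma^\ell$ we write $w \sim_X w'$ if $\pi(w) = \pi(w')$ and, for $i = 1,2$,
\[ h_i(w_t) = h_i(w'_t) \quad \text{whenever } w_s \in \Gamma_i \text{ for some } s > t. \]
An observer with $\Gamma_1 = \Gamma_2 = \emptyset$ is \emph{blind} if $\pi$ is constant, and \emph{omniscient} if $\pi$ is injective.
\end{definition}

Different observers may have the same maps and sets. Clearly, $w \sim_X w'$ implies $\sigma w \sim_X \sigma w'$, and $w\sigma \sim_X w'\sigma'$ implies $w \sim_X w'$.

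\begin{definition}[Assignment]
An \emph{assignment} $f$ of length $\ell$ gives each observer $X$ a function $f_X : \Sigma^\ell \to \{0,1,2\}$ that is constant on the classes of $\sim_X$. It is \emph{$q$-narrow} if the following holds for every $X$ and every word $w^\circ \in \Sigma^\ell$ that has a letter of $\Gamma_1 \cup \Gamma_2$ at exactly one position. There are maps $m_1,m_2$, each with at most $q$ values, such that among the words $w$ with $\pi(w) = \pi(w^\circ)$ the value $f_X(w)$ depends only on $m_1(h_1(w))$ and $m_2(h_2(w))$.
\end{definition}

Narrowness is all that we will use of a bound on messages: a scribe who reports only once conveys only one symbol.

\begin{definition}[Boolean system]
A \emph{Boolean system} consists of finitely many observers over one alphabet $\Sigma$, a propositional formula whose variables are these observers, and a set of \emph{pins} $(X,\Sigma')$ with $\emptyset \neq \Sigma' \subseteq \Sigma$. A \emph{solution} of length $\ell$ is an assignment $f$ with values in $\{0,1\}$ such that the values $f_X(w)$ satisfy the formula for every $w \in \Sigma^\ell$, and $f_X(w) = 0$ for every pin $(X,\Sigma')$ and every $w \in (\Sigma')^\ell$.
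\end{definition}

\subsection{Fillings of loops}

\begin{definition}[Filling]
A \emph{framed complex} is a finite simplicial complex $K$ with four sets of vertices $P_{1,0},P_{1,2},P_{2,0},P_{2,2}$ such that $P_{i,0} \cap P_{i,2} = \emptyset$ for $i = 1,2$. A \emph{filling} is a nonempty matrix of vertices of $K$ such that:
\begin{itemize}
\item the entries in any two consecutive rows and two consecutive columns form a simplex;
\item the first row has entries in $P_{1,0}$, the last row in $P_{1,2}$, the first column in $P_{2,0}$, and the last column in $P_{2,2}$.
\end{itemize}
Its \emph{size} is the larger of its number of rows and its number of columns.
\end{definition}

A filling has at least two rows and two columns. It remains a filling if we duplicate a row. If two rows are equal, it also remains a filling if we delete one of them and all rows in between. The same holds for columns.

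Contractibility of loops was introduced as a source of undecidability for tasks in \cite{gk,hr}. We need it in the following form.

\begin{proposition} \label{prop.undec}
It is undecidable whether a framed complex has a filling.
\end{proposition}

\begin{proof}
By the Novikov--Boone theorem, it is undecidable whether a word is trivial in a finitely presented group \cite{stillwell}. Take the $2$-complex of the presentation, attach one end of a cylinder along the word, and triangulate. The other end is a simple cycle in a finite $2$-dimensional simplicial complex $K$, and it is contractible iff the word is trivial. After a barycentric subdivision, the cycle has at least six edges and contains every simplex spanned by its vertices. Cut it into four arcs, each with at least one edge. Let their vertex sets be, in cyclic order, $P_{1,0},P_{2,2},P_{1,2},P_{2,0}$.

A filling defines a simplicial map from a triangulated rectangle to $K$. It sends each side into its arc, and each corner to the common endpoint of two arcs. So the boundary is homotopic to the cycle, and the cycle is contractible.

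Conversely, a contraction gives a continuous map from a square to $K$ that sends the sides to the arcs. Choose a grid so fine that every barycentric coordinate of the image varies by less than $1/3$ on each small square. Label each grid point with a vertex whose coordinate at that point is at least $1/3$. The four labels of a small square all have positive coordinates at any one of its corners, so they form a simplex. The labels on a side belong to the corresponding arc.
\end{proof}

In the next proof we combine two standard arguments. Functions that preserve the relation `exactly one of three' depend on a single coordinate, and a function that is computed from short messages has a matrix with few different rows \cite{kn}.

\begin{proposition} \label{prop.grid}
From a framed complex $K$ with $\nu$ vertices one can compute a Boolean system such that:
\begin{enumerate}
\item if $K$ has a filling, the system has a solution of positive length;
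\item if the system has a $q$-narrow solution, of any length, then $K$ has a filling of size at most $2q^{4\nu}$.
\end{enumerate}
\end{proposition}

\begin{proof}
The letters are the triples $(y_1,y_2,z)$ with $y_1,y_2 \in \{0,1,2\}$ and $z \in \{1,2,3\}$. All observers have $h_i(y_1,y_2,z) = y_i$. They are the following, where $d = (d_1,d_2) \in \{0,2\}^2$, $v$ is a vertex of $K$, and $j \in \{1,2,3\}$.
\[ \begin{array}{l|l|l}
\text{observer} & \Gamma_i & \pi \text{ records only} \\ \hline
G_{d,v} & \text{the letters with } y_i \neq d_i & \text{whether } y_1 = d_1 \text{ and whether } y_2 = d_2 \\
H_{d,v} & \text{the letters with } z = 1 & \text{whether } z = 1 \\
F_j & \emptyset & \text{whether } z = j
\end{array} \]
The formula says:
\begin{itemize}
\item[(a)] for each $d$ exactly one $G_{d,v}$ is true, and the vertices so selected form a simplex;
\item[(b)] exactly one of $F_1,F_2,F_3$ is true;
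\item[(c)] if $F_1$ is true then $H_{d,v} \leftrightarrow G_{d,v}$ for all $d$ and $v$.
\end{itemize}
If $v \notin P_{i,d_i}$, we pin $G_{d,v}$ on the letters with $y_i = d_i$. We pin $F_j$ on the letters with $z \neq j$.

\medskip

{\bf The grid.} For $c \in \{0,2\}$, call two words in $\{0,1,2\}^\ell$ \emph{$c$-equivalent} if they have $c$ at the same positions, and agree strictly before the last position that does not have $c$. Write $[y]_c$ for the class of $y$, tagged with $c$. Consider the graph that has these classes as vertices, and for each $y$ an edge between $[y]_0$ and $[y]_2$. It is a path with $3^\ell$ edges from $[0^\ell]_0$ to $[2^\ell]_2$. Indeed, the classes for length $\ell+1$ are $[y]_0\,0$ and $\{y1,y2\}$ for $c=0$, and $[y]_2\,2$ and $\{y0,y1\}$ for $c=2$. So each edge $y$ is replaced by the three consecutive edges $y0,y1,y2$. (This is the subdivision given by immediate snapshot for two agents \cite{hkr}.)

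The class of a word $w$ for the observer $G_{d,v}$ corresponds to the pair $([h_1(w)]_{d_1},[h_2(w)]_{d_2})$. Index the rows and the columns of a matrix by the vertices of the path. As $d$ varies, these four pairs are the positions in two consecutive rows and two consecutive columns. Therefore, functions of length $\ell$ for the $G_{d,v}$ that satisfy (a) and their pins are the same thing as a filling with $3^\ell+1$ rows and columns.

\medskip

{\bf Item 1.} Duplicate rows and columns until both numbers are $3^\ell+1$ for some $\ell$. We define a solution of length $\ell+1$. The $G_{d,v}$ ignore the last letter and describe this filling. We make $F_j$ true iff the last letter has $z=j$. If the last letter has $z=1$, we give $H_{d,v}$ the value of $G_{d,v}$, and otherwise $0$. This is allowed, because in the first case the class of the word for $H_{d,v}$ determines $h_1$ and $h_2$ at the first $\ell$ positions.

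\medskip

{\bf Item 2.} Take a $q$-narrow solution of length $\ell$. The value of $F_j$ depends only on the set $S$ of positions with $z=j$, and we write it as $F_j(S)$. By the pins $F_j(\emptyset) = 0$. By (b), $F_1(S_1)+F_2(S_2)+F_3(S_3) = 1$ for every partition of the positions into three possibly empty sets. Hence $F_j(S) = 1 - F_{j'}(\overline S)$ for $j \neq j'$, so all three are the same function $F$. For disjoint $S,S'$ we get
\[ F(S \cup S') = 1 - F(\overline{S \cup S'}) = F(S) + F(S'). \]
As $F$ is $1$ on the set of all positions, there is a position $t$ with $F(\{t\}) = 1$.

Consider the words $w$ with $z=1$ at position $t$ and $z=2$ elsewhere. Here $h_1(w)$ and $h_2(w)$ are arbitrary. By (c), on these words each $G_{d,v}$ agrees with $H_{d,v}$. Apply narrowness to the $4\nu$ observers $H_{d,v}$. We obtain maps $M_1,M_2$, each with at most $q^{4\nu}$ values, such that the four selected vertices depend only on $M_1(h_1(w))$ and $M_2(h_2(w))$. So if $M_1(y) = M_1(y')$, the rows $[y]_c$ and $[y']_c$ of the filling are equal, for $c = 0,2$. The filling thus has at most $2q^{4\nu}$ different rows, and likewise for columns. Delete rows and columns as described above until none is repeated.
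\end{proof}

\subsection{Rainbow systems}

Three values are \emph{rainbow} if they are all different.

\begin{definition}[Rainbow system]
A \emph{rainbow system} has finitely many observers over one alphabet $\Sigma$. Some blind observers are designated as \emph{constants}, and three of these are called $O_0,O_1,O_2$. It further has a set of \emph{constraints}. A constraint is a set $T$ of three observers, and comes with a nonempty alphabet $\Sigma_T \subseteq \Sigma$. We require:
\begin{itemize}
\item[(S1)] if two different constraints share two observers, then both of these are constants;
\item[(S2)] if $\Sigma_T \neq \Sigma$, then $T$ contains at least two constants.
\end{itemize}
A \emph{solution} of length $\ell$ is an assignment $f$ such that for every constraint $T$ and every $w \in \Sigma_T^\ell$ the values $f_X(w)$, for $X \in T$, are not rainbow. It is \emph{proper} if the values of $O_0,O_1,O_2$ are rainbow.
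\end{definition}

That no-rainbow constraints can express Boolean satisfiability is familiar in constraint satisfaction, see \cite{zhuk}. We give an encoding that also satisfies (S1) and (S2).

\begin{proposition} \label{prop.rainbow}
From a Boolean system one can compute a rainbow system with additional observers, such that every solution of the former extends to a proper solution of the latter, and every proper solution of the latter, after a permutation of $\{0,1,2\}$, restricts to a solution of the former.
\end{proposition}

\begin{proof}
Using omniscient observers as auxiliary variables, we may assume that the formula is a conjunction of clauses with three literals each. Add constants $O_0,O_1,O_2$. In a proper solution we may assume that $O_c$ has value $c$. Below, every occurrence of the symbol $C_c$ stands for a new constant $C$, together with the two constraints $\{C,O_c,O_{c'}\}$ for $c' \neq c$. These two hold iff $C$ has value $c$. Constraints have alphabet $\Sigma$ unless we say otherwise.

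For each observer $X$ of the Boolean system add $\{X,C_0,C_1\}$, which says that $X$ has values in $\{0,1\}$. For each pin $(X,\Sigma')$ add $\{X,C_0,C_2\}$ with alphabet $\Sigma'$, which then expresses the pin.

A clause forbids that $X_0 = d_0$, $X_1 = d_1$ and $X_2 = d_2$ all hold, for certain observers $X_i$ and bits $d_i$. Put $(j_i,j'_i) = (2,1-d_i)$ for $i = 0,1$, and $(j_2,j'_2) = (1-d_2,2)$. Then $j_i \neq i$ and $\{d_i,j_i,j'_i\} = \{0,1,2\}$. Add new omniscient observers $Y_0,Y_1,Y_2$ and the constraints
\[ \{Y_i,C_i,C_{j_i}\}, \quad \{X_i,Y_i,C_{j'_i}\} \quad (i = 0,1,2), \qquad \{Y_0,Y_1,Y_2\}. \]
Consider the values at one word. The first constraint says that $Y_i \in \{i,j_i\}$. If $X_i = d_i$, the second says that $Y_i \neq j_i$. If $X_i = 1-d_i$, the second allows both values: for $i<2$ because $X_i = j'_i$, and for $i=2$ because $\{i,j_i\} = \{j'_i,X_i\}$. So $Y_i = i$ is always possible, and it is forced exactly when $X_i = d_i$. If the clause is false, $Y_0,Y_1,Y_2$ are therefore rainbow. If it is true, choose an $i$ with $X_i \neq d_i$, put $Y_i = j_i$, and put $Y_{i'} = i'$ for $i' \neq i$. Then the value $i$ is missing, and all constraints hold.

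Since the constants $C$ and the observers $Y_i$ are new each time, a pair of observers that are not both constants occurs in at most one constraint. This is (S1). Only pins have a smaller alphabet, which gives (S2).
\end{proof}

The purpose of (S1) and (S2) is the following. After reading one letter, we can keep a small part of a solution and give up properness.

\begin{proposition} \label{prop.extend}
Let $f$ be a solution of length $\ell+1$ of a rainbow system, and let $\sigma \in \Sigma$. Let $U$ be a set of at most two observers, or a constraint with $\sigma \in \Sigma_U$. There is a solution $f'$ of length $\ell$ that is not proper, and such that $f'_X(w) = f_X(\sigma w)$ for all $X \in U$ and $w \in \Sigma^\ell$.
\end{proposition}

\begin{proof}
If $U$ consists of two non-constants that belong to a common constraint, replace $U$ by that constraint. Its alphabet is $\Sigma$, by (S2). Define $f'_X$ for $X \in U$ as required. Let $\kappa$ be the value of some constant in $U$, or $0$ if there is none. Give every observer outside $U$ the value $\kappa$ on all words.

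The constants in $U$ take at most two values, for if there are three of them they form a constraint. So all constants together take at most two values, and $f'$ is not proper.

Let $T$ be a constraint. If $T = U$, it holds because it holds for $f$. If $|T \cap U| \leq 1$, two of its members have value $\kappa$. Let $|T \cap U| = 2$. If $U$ is a constraint, then $T \cap U$ consists of constants by (S1), and all three values on $T$ are values of constants. If $U$ is not a constraint, then $U \subset T$, and $U$ contains a constant because it was not replaced. So a member of $U$ and the third member of $T$ both have value $\kappa$. In no case are the values on $T$ rainbow.
\end{proof}

\subsection{The communication pattern of a rainbow system}

It is convenient to let agents receive signals from the environment. A \emph{labelled pattern} is a finite nonempty set of \emph{events} $e$, each with a communication graph $R_e$ and a label $\lambda_e(a)$ for every agent $a$. Runs are now formed with events, and in each round an agent also adds her own label to her view. These structures are close to the arbitrary reading events of \cite{bs}. Labels can be removed.

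\begin{proposition} \label{prop.labels}
From a labelled pattern $\ce$ one can compute a communication pattern $\cp$, on more agents, such that for $2$-set agreement on any finite set of values:
\begin{enumerate}
\item if it is solvable under $\ce$, it is solvable under $\cp$;
\item if a $q$-ary protocol solves it under $\cp$, then a $q$-ary protocol solves it under $\ce$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let there be at most $2^r$ labels. Replace each agent $a$ by copies $a^0,\dots,a^{r+1}$. For each $i$, encode the labels as subsets of $\{a^j \mid j \neq 0,i\}$. In the graph for the event $e$, the copy $a^i$ hears herself, all $b^0$ with $b \in R_e a$, and the subset that encodes $\lambda_e(a)$.

The set that $a^i$ hears determines $R_e a$ and $\lambda_e(a)$. So, with full information and after at least one round, $a^i$ can compute the view of $a$ in the labelled run in which each $b$ has the input of $b^0$. She decides as $a$ does. This gives item 1. For item 2, note that $a^0$ is the only copy of $a$ that is heard by copies of other agents. Agent $a$ can therefore simulate all her copies, each with her own input, while sending only the message of $a^0$. She decides as $a^0$ does.
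\end{proof}

We would like to check a constraint by isolating three groups of agents and showing them a word. But three isolated groups cannot solve $2$-set agreement. Instead we subdivide the triangle formed by the three groups, so that at most two are isolated at a time. By Sperner's lemma a violated constraint then reappears in the next round, either as another violation or as a rainbow on $O_0,O_1,O_2$.

Fix a rainbow system $\sys$. For each observer $X$ we take four \emph{teams} of \emph{type} $X$. A team consists of three agents: a \emph{leader} and two \emph{scribes}, numbered $1$ and $2$. A \emph{test} is a set $\tau$ of three teams of one of two kinds:
\begin{itemize}
\item at least two of the teams have the same type, and then $\Sigma_\tau = \Sigma$;
\item the three types form a constraint $T$, and then $\Sigma_\tau = \Sigma_T$.
\end{itemize}
A \emph{core triple} consists of three teams of types $O_0,O_1,O_2$.

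For each test $\tau$ fix a sequence of teams $p_1,\dots,p_{10}$ with $\tau = \{p_1,p_2,p_3\}$, in which any four consecutive teams are different, and whose types have the form
\[ Z,\ Y,\ X,\ X,\ X,\ O_0,\ O_0,\ O_0,\ O_1,\ O_2. \]
Here $X,Y,Z$ need not differ from each other or from the $O_c$. Such a sequence exists because there are four teams of each type. The \emph{triangles} are the fifteen sets
\[ \{i,i+1,i+3\}, \quad \{i,i+2,i+3\} \quad (1 \leq i \leq 7), \qquad \{8,9,10\}. \]
They subdivide $\{1,2,3\}$, see Fig.~\ref{fig.stack}. The \emph{teams on} a triangle $\Delta$ are the three different teams $p_i$ with $i \in \Delta$. The teams on $\{1,2,4\}$ have the same types as those in $\tau$. The teams on $\{7,9,10\}$ and on $\{8,9,10\}$ are core triples. Each of the other twelve triangles contains two of $3,4,5$ or two of $6,7,8$, and so has a repeated type. In particular:
\begin{quote}
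$(*)$ \ The teams on any triangle form a core triple, or a test whose alphabet contains $\Sigma_\tau$.
\end{quote}

\begin{figure}[h]
\centering
\begin{tikzpicture}[vertex/.style={fill=white,inner sep=2pt}]
\fill[black!10] (0,0) -- (6,0) -- (3,1.4) -- cycle;
\draw (0,0) -- (6,0) -- (3,3.6) -- cycle;
\draw (0,0) -- (3,1.4) -- (6,0);
\draw (3,1.4) -- (3,3.6);
\node[vertex] at (3,3.6) {$i$};
\node[vertex] at (0,0) {$i+1$};
\node[vertex] at (6,0) {$i+2$};
\node[vertex] at (3,1.4) {$i+3$};
\end{tikzpicture}
\caption{Step $i$ of the subdivision. For $i<7$ the shaded part is subdivided again.}
\label{fig.stack}
\end{figure}

\begin{definition}[Pattern of a rainbow system]
The labelled pattern $\ce(\sys)$ has an event $(\tau,\sigma,\Delta)$ for every test $\tau$, letter $\sigma \in \Sigma_\tau$ and triangle $\Delta$. Let $p_1,\dots,p_{10}$ be the sequence for $\tau$. In this event:
\begin{itemize}
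\item A team $p_i$ with $i \in \Delta$ and $i \leq 3$ is \emph{closed with letter $\sigma$}. Let $\pi,h_j,\Gamma_j$ be those of its type. Each member hears herself, the leader, scribe $j$ for each $j$ with $\sigma \in \Gamma_j$, and nobody else. The leader has label $\pi(\sigma)$, and scribe $j$ has label $(\pi(\sigma),h_j(\sigma))$.
\item The members of a team $p_i$ with $i \in \Delta$ and $i \geq 4$ hear all agents and have label $(\tau,\sigma,i)$.
\item All other teams are \emph{informed}. Their members hear all agents and have label $(\tau,\sigma,\Delta)$.
\end{itemize}
A team that is not closed is \emph{open}.
\end{definition}

Every event has an informed team. For every team and every letter there is an event in which that team is closed with that letter, because every team belongs to a test with a repeated type.

\subsection{Correspondence between solutions and protocols}

\begin{proposition} \label{prop.upper}
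If $\sys$ has a proper solution of length $\ell \geq 1$, then $2$-set agreement on any finite set of values is solvable under $\ce(\sys)$.
\end{proposition}

\begin{proof}
Let $f$ be such a solution, where we may assume that $O_c$ has value $c$. We use full information for $\ell+1$ rounds, numbered $0,\dots,\ell$, with events $e_t = (\tau_t,\sigma_t,\Delta_t)$. The members of a team that is open in round $t$ hear all agents. So they then know all inputs, the events $e_0,\dots,e_{t-1}$ (from the labels of the informed teams), and $\tau_t$ and $\sigma_t$. If the team is informed, they also know $e_t$.

Let $p_1,\dots,p_{10}$ be the sequence for $\tau_0$. Let $\xi_1,\xi_2,\xi_3$ be the inputs of the leaders of $p_1,p_2,p_3$, and put $\xi_{i+3} = \xi_i$. Every decision will be some $\xi_i$, which gives validity.

Call a team \emph{cut off} if it is $p_i$ for some $i \in \Delta_0$ and is closed in all rounds $1,\dots,\ell$. Its members can tell this from their views, and they decide $\xi_i$. They know this value: for $i \leq 3$ it is the input of their own leader, and for $i \geq 4$ they learnt $\tau_0$, $i$ and all inputs in round $0$. Every other agent was informed in round $0$, or her team was open in a later round. So she knows all inputs and $e_0$, and she knows which of the following cases applies.

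\medskip

{\bf Case $\Delta_0 \neq \{8,9,10\}$.} Then $\Delta_0$ contains $i$ and $i+3$, where $i = \min \Delta_0$. So the teams that are cut off decide within the set $\{\xi_j \mid j \in \Delta_0\}$, which has at most two elements. All other agents decide $\xi_i$.

\medskip

{\bf Case $\Delta_0 = \{8,9,10\}$.} Put $f^0 = f$. For $1 \leq t \leq \ell$, obtain a solution $f^t$ of length $\ell-t$ from $f^{t-1}$ by Prop.~\ref{prop.extend}, applied to $\sigma_t$ and to the set of types in $\tau_t$. We fix the choices in that proposition in advance. Then $f^t$ depends only on $\tau_1,\sigma_1,\dots,\tau_t,\sigma_t$, and is known to every team that is open in round $t$.

Let $p$ be a team of type $X$. Let $t$ be the last of the rounds $1,\dots,\ell$ in which $p$ is open, or $0$ if there is none. Put
\[ c(p) = f^t_X(\sigma_{t+1} \cdots \sigma_\ell). \]
All members of $p$ can compute $c(p)$. They know $f^t$. They also know the $\sim_X$-class of $\sigma_{t+1} \cdots \sigma_\ell$, because they see $\pi$ of each letter, and receive the earlier labels of scribe $j$ whenever the letter is in $\Gamma_j$. In each round $s>t$ the team is closed, so it belongs to $\tau_s$, and $f^s_X(w) = f^{s-1}_X(\sigma_s w)$. Hence $c(p) = f^\ell_X(\varepsilon)$, where $\varepsilon$ is the empty word.

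The members of each of the three teams $p$ on $\Delta_\ell$, in the event $e_\ell$, decide $\xi_{8+c(p)}$. This agrees with the rule for a team that is cut off. Such a team is closed in round $\ell$, so it is on $\Delta_\ell$. It is $p_{8+c}$ for some $c$, so it has type $O_c$, and $c(p_{8+c})$ is the value $c$ of $O_c$ in $f^0$.

The types of the teams on $\Delta_\ell$ contain a repetition, or form a constraint, or are $O_0,O_1,O_2$. As $f^\ell$ is a solution and is not proper, their values $f^\ell_X(\varepsilon)$ are not rainbow. So these three teams decide at most two values. All other agents are informed in round $\ell$. They know the entire run, and copy the decision of one of the three teams.
\end{proof}

\begin{proposition} \label{prop.lower}
If a $q$-ary protocol solves $2$-set agreement on $\{0,1,2\}$ under $\ce(\sys)$, then $\sys$ has a proper $q$-narrow solution.
\end{proposition}

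\begin{proof}
Let the protocol have $N$ rounds. Give input $c$ to all members of teams of type $O_c$, and input $0$ to all other agents. We only consider runs with these inputs. For a run $u$, a team $p$ and a word $w \in \Sigma^{N-|u|}$, let $c_p(u,w)$ be the decision of the leader of $p$ if, after $u$, the team is closed in all remaining rounds with the successive letters of $w$. A closed team hears no outsiders. So $c_p(u,w)$ is well defined, and depends only on $w$ and on the views of the members of $p$ in $u$.

\medskip

{\bf Assignments.} Fix $u$, and let $p$ have type $X$. After $s$ further rounds, the view of the leader depends only on the $\sim_X$-class of $w_1 \cdots w_s$. The view of scribe $j$ depends only on this class and on $h_j(w_1 \cdots w_s)$. This follows by induction on $s$: others hear scribe $j$ in the next round only if $w_{s+1} \in \Gamma_j$, and then the class of $w_1 \cdots w_{s+1}$ determines $h_j(w_1 \cdots w_s)$. Thus $c_p(u,\cdot)$ is constant on the classes of $\sim_X$.

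Next fix $\pi(w)$, and suppose that $w_t \in \Gamma_1 \cup \Gamma_2$ for exactly one $t$. Before that position the leader hears only herself, and each scribe hears only herself and the leader. So the message of scribe $j$ at position $t$ is a function $m_j$ of $h_j(w)$, with at most $q$ values. After that position the leader again hears only herself. Her decision therefore depends only on these two messages. We conclude that, for any $u$ and any choice of one team of each type, the functions $c_p(u,\cdot)$ form a $q$-narrow assignment.

\medskip

{\bf A last critical run.} For teams of a blind type, $c_p(u,w)$ does not depend on $w$. Call $u$ \emph{critical} if these values are rainbow on some core triple. The run of length $0$ is critical: a team of type $O_c$ that is always closed cannot exclude that all inputs are $c$, and must decide $c$. Let $u^*$ be a critical run of maximal length. We claim:
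\begin{quote}
For every run $u$ with $|u^*| \leq |u| \leq N$, every test $\tau$ and every $w \in \Sigma_\tau^{N-|u|}$, the values $c_p(u,w)$ for $p \in \tau$ are not rainbow.
\end{quote}
We use downward induction on $|u|$. For $|u| = N$ the values are decisions in the run $u$, and the claim holds by agreement. Otherwise write $w = \sigma w'$, and let $p_1,\dots,p_{10}$ be the sequence for $\tau$. Give each $i \in \{1,\dots,10\}$ the colour
\[ c_{p_i}\bigl(u\,(\tau,\sigma,\Delta),\ w'\bigr), \quad \text{where $\Delta$ is any triangle containing $i$.} \]
The choice of $\Delta$ does not matter, because the members of $p_i$ have the same views after all these events. For $i \leq 3$ the colour is $c_{p_i}(u,w)$.

Suppose that $\{1,2,3\}$ is rainbow. If $\{i,i+1,i+2\}$ is rainbow and $i \leq 7$, then it remains so when $i+3$ replaces the element with the same colour. The result is a triangle, or it is $\{i+1,i+2,i+3\}$. As $\{8,9,10\}$ is a triangle too, some triangle $\Delta$ is rainbow. Let $u' = u\,(\tau,\sigma,\Delta)$, and apply $(*)$. If the teams on $\Delta$ form a core triple, then $u'$ is critical and longer than $u^*$. If they form a test whose alphabet contains $\Sigma_\tau$, then the induction hypothesis fails for $u'$ and $w'$. Both are impossible, which proves the claim.

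\medskip

Finally, choose one team $p$ of each type $X$, including a core triple that makes $u^*$ critical, and put $f_X = c_p(u^*,\cdot)$. This is a $q$-narrow assignment. It is a solution by the claim, and it is proper by the choice of the teams.
\end{proof}

\begin{theorem} \label{th.main}
Let $k \geq 2$ and let $g : \mathbb N \to \mathbb N$ be computable. There is a communication pattern $\cp$, on some number $n$ of agents, such that:
\begin{enumerate}
\item $k$-set agreement is solvable under $\cp$ on every finite set of values;
\item no protocol with $g(n)$-bit messages solves $k$-set agreement on $\{0,\dots,k\}$ under $\cp$, whatever its number of rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be a framed complex with $\nu$ vertices. Compute the Boolean system of Prop.~\ref{prop.grid}, then the rainbow system $\sys$ of Prop.~\ref{prop.rainbow}, and then the pattern that Prop.~\ref{prop.labels} gives for $\ce(\sys)$. Add $k-2$ agents who never hear others and are never heard by others. Call the result $\cp_K$, and let $n_K$ be its number of agents.

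Suppose that $K$ has a filling. By Props.~\ref{prop.grid}.1, \ref{prop.rainbow}, \ref{prop.upper} and \ref{prop.labels}.1, the original agents can solve $2$-set agreement on any finite set of values. The added agents decide their own inputs. So $\cp_K$ satisfies item 1.

Suppose that a $q$-ary protocol solves $k$-set agreement on $\{0,\dots,k\}$ under $\cp_K$. We show that the original agents then solve $2$-set agreement on $\{0,1,2\}$. Their decisions do not depend on the inputs of the added agents. For validity, give the added agents the input of some original agent. For agreement, give them the inputs $3,\dots,k$. Each added agent must decide her own input, which leaves at most two values for the original agents. Now Props.~\ref{prop.labels}.2 and \ref{prop.lower} give a proper $q$-narrow solution of $\sys$. Permuting values and omitting observers preserve narrowness. So by Props.~\ref{prop.rainbow} and \ref{prop.grid}.2, $K$ has a filling of size at most $2q^{4\nu}$.

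If the theorem failed for $k$ and $g$, every $K$ that has a filling would therefore have one of size at most $2^{4\nu g(n_K)+1}$. This number can be computed from $K$. An exhaustive search would then decide whether $K$ has a filling, which contradicts Prop.~\ref{prop.undec}.
\end{proof}

The long messages of Th.~\ref{th.main} are not needed for transmitting inputs, of which there are only $k+1$. They are needed for telling other agents whom one has heard in earlier rounds. In fact, under a fixed pattern the message size need not grow with the number of values.

\begin{proposition} \label{prop.values}
If a $q$-ary protocol solves $k$-set agreement on $|A|+1$ values under $\cp$, then for every finite set of values some $q$-ary protocol does.
\end{proposition}

\begin{proof}
Each agent holds a value, initially her input. There is one phase for each set $W$ of at most $|A|$ values. In that phase the agents run the given protocol. An agent's input is the position of her value in $W$, or a special symbol if her value is not in $W$. If her result is a position, she adopts the value at that position. Otherwise she keeps her value. By validity the set of held values never grows. After the phase in which $W$ is the set of original inputs, it has at most $k$ elements. At the end each agent decides the value she holds.
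\end{proof}

\section{Gossip} \label{sec.gossip}

For tasks other than set agreement, a fixed pattern can require alphabets of every size. For $m \geq 2$, let $\mathit{Report}_m$ be the following task. The inputs are in $\{1,\dots,m\}$. Exactly one agent outputs a number, which must be the input of another agent, and all other agents output $\bot$. Ex.~\ref{ex.intro} describes $\mathit{Report}_3$.

\begin{theorem} \label{th.gossip}
Under push gossip among at least four agents, $\mathit{Report}_m$ is solvable by a $q$-ary protocol iff $q \geq m$.
\end{theorem}

\begin{proof}
With $m$ symbols one round suffices, as in Ex.~\ref{ex.intro}. Conversely, let a $q$-ary protocol solve the task in $N$ rounds.

We first show that any two runs of the same length are connected by a chain of relations $\sim_{\{a,b\}}$ with $a \neq b$. For length $0$, change the inputs one at a time. For the induction step, two extensions $uR$ and $uR'$ are indistinguishable for the agents who are called in neither $R$ nor $R'$, and there are at least two such agents. Also, $u \sim_{\{a,b\}} u'$ implies $uR \sim_{\{a,b\}} u'R$ for any call $R$ in which neither $a$ nor $b$ is called.

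Call an agent a \emph{winner} of a run $u$ if she outputs a number when she is not called in any of the remaining $N-|u|$ rounds. This depends only on her view in $u$. No run has two winners, as all remaining calls could go to a third agent. A run of length $0$ has no winner, since an agent who is never called knows nothing about the other inputs. Every run of length $N$ has one. Let $t \geq 1$ be least such that every run of length $t$ has a winner.

Let $u$ have length $t-1$, and extend it by a call $ab$. An agent other than $b$ is a winner of the extension iff she is a winner of $u$. Hence $b$ is the winner of the extension iff $u$ has no winner. But the view of $b$ in the extension depends only on the views of $a$ and $b$ in $u$. So, among the runs of length $t-1$, having no winner is preserved by every relation $\sim_{\{a,b\}}$. Some run of that length has no winner, by the choice of $t$. As these runs are connected, none has. Consequently, the agent called in round $t$ is always the winner after that round.

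Fix a sequence of $N$ calls in which $b$ is called in round $t$ only. Give $b$ input $1$, and give all other agents the same input $x$. Then $b$ outputs a number, which must be $x$. His view depends on $x$ only through the one message he receives in round $t$. So this message takes $m$ different values.
\end{proof}

In epistemic terms, the middle step shows that whether there is a winner after $t-1$ rounds is common distributed knowledge \cite{bs} among the pairs of agents.

\section{Conclusion and further research} \label{sec.conclusion}

\paragraph*{Conclusion} We compared what agents can solve under a communication pattern when they send all they know with what they can solve with bounded messages and unlimited time. For consensus there is no difference, and one bit is enough. For $k$-set agreement with $k \geq 2$, the necessary message size has no computable bound in the number of agents. For push gossip among four or more agents, every additional symbol counts. An impossibility proof in communication pattern logic applies to all protocols. A solvability proof, in general, applies only if long messages are available.

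\paragraph*{Rooted patterns} The patterns of Th.~\ref{th.main} contain graphs with more than one root. We do not know whether the theorem remains true if every graph has exactly one root. Approximate agreement is then available, as in the proof of Th.~\ref{th.consensus}.

\paragraph*{Which patterns need full information?} One alphabet suffices for all solvable tasks under immediate snapshot \cite{dffrt}, and no alphabet does under push gossip among four agents. It would be interesting to characterize the patterns of either kind. We do not know whether there is a pattern of the second kind with three agents.

\paragraph*{The cost of one bit} The protocol of Th.~\ref{th.consensus} uses very many rounds, and we made no attempt to reduce their number. Consensus can require exponentially many rounds even with full information \cite{paz}. How many more are needed with one-bit messages is open.

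\begin{thebibliography}{99}

\bibitem{ag} Y.~Afek and E.~Gafni. Asynchrony from synchrony. arXiv:1203.6096, 2012.

\bibitem{bs} A.~Baltag and S.~Smets. Learning what others know. In \emph{Proc.\ of LPAR}, 2020. arXiv:2109.07255.

\bibitem{bdv} T.~Blanc, G.A.~Di Luna, and G.~Viglietta. Computing in anonymous dynamic networks with one-bit communications. arXiv:2607.08358, 2026.

\bibitem{cpl} A.~Casta\~neda, H.~van Ditmarsch, D.A.~Rosenblueth, and D.A.~Vel\'azquez. Communication pattern logic: Epistemic and topological views. \emph{Journal of Philosophical Logic}, 52, 2023. arXiv:2207.00823.

\bibitem{tark} A.~Casta\~neda, H.~van Ditmarsch, D.A.~Rosenblueth, and D.A.~Vel\'azquez. Comparing the update expressivity of communication patterns and action models. In \emph{Proc.\ of TARK}, 2023. arXiv:2307.05057.

\bibitem{cfn} B.~Charron-Bost, M.~F\"ugger, and T.~Nowak. Fast, robust, quantizable approximate consensus. In \emph{Proc.\ of ICALP}, 2016.

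\bibitem{chaudhuri} S.~Chaudhuri. More choices allow more faults: Set consensus problems in totally asynchronous systems. \emph{Information and Computation}, 105, 1993.

\bibitem{cgp} \'E.~Coulouma, E.~Godard, and J.~Peters. A characterization of oblivious message adversaries for which consensus is solvable. \emph{Theoretical Computer Science}, 584, 2015.

\bibitem{dffrt} C.~Delporte, H.~Fauconnier, P.~Fraigniaud, S.~Rajsbaum, and C.~Travers. The computational power of distributed shared-memory models with bounded-size registers. arXiv:2309.13977, 2023.

\bibitem{dfr} C.~Delporte-Gallet, H.~Fauconnier, and S.~Rajsbaum. Communication complexity of wait-free computability in dynamic networks. In \emph{Proc.\ of SIROCCO}, 2020.

\bibitem{gk} E.~Gafni and E.~Koutsoupias. Three-processor tasks are undecidable. \emph{SIAM Journal on Computing}, 28, 1999.

\bibitem{hkr} M.~Herlihy, D.~Kozlov, and S.~Rajsbaum. \emph{Distributed Computing Through Combinatorial Topology}. Morgan Kaufmann, 2013.

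\bibitem{hr} M.~Herlihy and S.~Rajsbaum. The decidability of distributed decision tasks. In \emph{Proc.\ of STOC}, 1997.

\bibitem{kn} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{paz} A.~Paz, H.~Rincon Galeana, S.~Schmid, U.~Schmid, and K.~Winkler. Time complexity of consensus in dynamic networks under oblivious message adversaries. arXiv:2202.12397, 2022.

\bibitem{stillwell} J.~Stillwell. \emph{Classical Topology and Combinatorial Group Theory}. Springer, second edition, 1993.

\bibitem{tk} G.~Toyos-Marfurt and P.~Kuznetsov. The complexity of full-information iterated protocols. arXiv:2611.29828, 2026.

\bibitem{zhuk} D.~Zhuk. No-rainbow problem and the surjective constraint satisfaction problem. In \emph{Proc.\ of LICS}, 2021.

\end{thebibliography}

\end{document}
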